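# Optimal Forward Processes for Zero-Shot Recovery with Learned Denoisers: Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion or flow model is trained on one kind of corruption and then reused on measurements of other kinds. We determine which training corruption is best for this purpose. A signal has $d$ coordinates and a prior of entropy $H$. Each coordinate passes through a sensor of strength $h$ that is revealed only after training. The solver has black-box access to mean-square accurate denoisers for $K$ coordinatewise forward processes of our choice. With a known prior, the error per coordinate is $O(H/(dh))$. For symmetric sensors, we prove that the best zero-shot error over all choices of processes is $\min\{1,H/(dh^{1+1/(2K)})\}$, up to a factor $O(K)$. A single process therefore needs $(d/H)^{1/3}$ times as many observations as suffice for the Bayes estimator. The process that masks and resamples symbols at equal rates is optimal, and it improves polynomially on Gaussian, uniform and masked diffusion combined. The upper bound uses one denoiser call. The lower bound allows exponentially many adaptive calls and exponentially small training error. We also determine the exponent for sensors without symmetry: it is $1+1/K$ for binary signals and $2$ for every larger alphabet.

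## 1 Introduction

Generative priors are widely used to reconstruct images and physical fields from incomplete or noisy data (Chung et al., 2023; Huang et al., 2024; Martin et al., 2025). The prior is learned once, as a family of denoisers for a forward noising process. It is then combined with whatever measurements arrive, without further training. This use is called *zero-shot*.

Training controls a denoiser only in mean square, on the inputs that its own forward process produces. Real measurements can look very different from these inputs. A sparse sensor reports a few coordinates reliably, whereas Gaussian noise leaves a faint trace of every coordinate. The two may carry the same amount of information and yet be unequally useful to a given model.

The forward process is a design choice. Gaussian noise, masking, random substitution and their hybrids are all in use. This raises a basic question: *which forward process makes a learned prior most reusable, and can a single process serve all sensors at the statistically optimal rate?* We pose this as a minimax problem for coordinatewise processes and sensors, and we solve it up to constants for every fixed number of processes.

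### 1.1 Related Works

**Recovery with Generative Priors.** Posterior sampling recovers a signal from a number of measurements proportional to the covering entropy of the prior. Jalal et al. (2021) prove this for Gaussian measurements, and Adcock and Huang (2025) treat subsampled transforms under a coherence condition. These results do not address computation. Gupta et al. (2024) show that posterior sampling from mean-square accurate Gaussian scores is cryptographically hard. Efficient methods exist for structured priors, including log-concave priors (Xun et al., 2025) and Bernoulli–Gaussian priors (Lee et al., 2026). These computational results all take the Gaussian forward process as given.

**Choice of the Forward Process.** Many alternatives to Gaussian noise have been proposed (Austin et al., 2021; Bansal et al., 2023), including combinations of masking and substitution (Gu et al., 2022; von Rütte et al., 2025). Hu et al. (2024) use networks trained on other restoration tasks as priors. Chen and Wang (2026) separate masked, uniform and Gaussian diffusion in parallel sampling, using random codebook priors as we do. We know of no earlier result that optimizes zero-shot recovery over forward processes or gives a lower bound valid for all of them.

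**Comparison of Channels.** Our tools come from Blackwell's (1953) comparison of experiments by convex functions. Liu et al. (2013) identify the best channel that can be simulated from every binary symmetric-output channel of a given capacity. Their problem is the closest precedent for our simulation step with one process. Thresholding a likelihood ratio on a geometric grid is familiar from quantization (Bhatt et al., 2021; Pensia et al., 2024). Limits on simulation do not by themselves constrain a solver that makes adaptive queries at arbitrary inputs. Our lower bound supplies this step.

### 1.2 Contributions

(i) **An optimal family of processes.** We give $K$ mask-and-replace processes that depend only on $K$ and the alphabet. With one denoiser call, they attain error $O(KH/(dh^{1+1/(2K)}))$ for every prior and every symmetric sensor (Theorem 3).

(ii) **A lower bound for all processes.** No choice of $K$ coordinatewise forward processes improves this by more than a factor $O(K)$. The processes may have arbitrary state spaces (Theorem 8).

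(iii) **Other sensors and signals.** Without symmetry, the exponent of $h$ is $1+1/K$ for two symbols and $2$ for three or more (Theorems 9 and 10). The exponent $1+1/(2K)$ also governs real-valued fields under sparse sensors with bounded noise (Corollary 11).

### 1.3 Paper Organization

Section 2 defines the problem and the algorithm. Section 3 proves the upper and lower bounds. Section 4 discusses their consequences and scope, and Section 5 concludes. Appendix A applies the lower bound to the three standard processes.

## 2 Methodology

### 2.1 Preliminaries: Channels and Forward Processes

**Alphabet.** Fix $q\ge2$ and put $\ell=q-1$. We identify the $q$ symbols with the vertices $\mathcal X\subset\mathbb R^\ell$ of a regular simplex, scaled so that
$$\langle x,x'\rangle=q\,\mathbf 1\{x=x'\}-1 .$$
Thus $|x|^2=\ell$, and a uniform symbol has mean zero and covariance $I$. For $q=2$ we have $\mathcal X=\{\pm1\}$. Let $\Delta$ be the convex hull of $\mathcal X$. A distribution on $\mathcal X$ is determined by its mean in $\Delta$.

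**Channels.** A channel $Q=(Q_x)_{x\in\mathcal X}$ is a family of probability measures on a standard Borel space. Let $\bar Q$ be their average, and let $\theta_Q(y)\in\Delta$ be the posterior mean of a uniform input given the output $y$. Bayes' rule gives
$$dQ_x=(1+\langle x,\theta_Q\rangle)\,d\bar Q. \tag{1}$$
We write $\mathbb E_Qf(\theta)=\int f(\theta_Q)\,d\bar Q$, so that $\mathbb E_Q\theta=0$. Conversely, every centered law on $\Delta$ defines a channel with output $\theta$ through (1). Set
$$\Sigma_Q=\mathbb E_Q\theta\theta^\top,\qquad h(Q)=\lambda_{\min}(\Sigma_Q),\qquad \tau(Q)=\operatorname{tr}\Sigma_Q .$$
We call $h(Q)$ the *strength* of $Q$. A channel is *symmetric* if the law of $\theta_Q$ under $\bar Q$ is invariant under the orthogonal maps that permute $\mathcal X$. Examples are random masks, random substitution, isotropic Gaussian noise, and Gaussian noise on a random subset of coordinates.

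The *mask-and-replace* channel $M(p,\delta)$ outputs a mask with probability $1-p$, the input with probability $p\delta$, and a uniform symbol with probability $p(1-\delta)$. Equivalently,
$$M(p,\delta)_x(y)=\frac pq\,(1+\delta\langle x,y\rangle),\qquad y\in\mathcal X. \tag{2}$$
Here $\theta=\delta y$ on symbols and $\theta=0$ on the mask, so $\Sigma=p\delta^2I$. A sensor that reveals a fraction $h$ of the coordinates has strength $h$. We therefore regard $dh$ as the effective number of observations.

**Forward Processes.** Write $Q'\preceq Q$ if $Q'$ is obtained by applying a Markov kernel to the output of $Q$. In that case $\theta_{Q'}$ is a conditional expectation of $\theta_Q$, and Jensen's inequality gives
$$\mathbb E_{Q'}\psi(\theta)\le\mathbb E_Q\psi(\theta)\qquad\text{for every convex }\psi. \tag{3}$$
A *forward process* is a family of channels that is totally ordered by $\preceq$. Any Markov noising process applied independently and identically to the coordinates gives such a family. So does flow matching with a standard Gaussian source. A *$K$-library* $\mathcal Q$ is a union of $K$ forward processes.

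### 2.2 Zero-Shot Recovery with Mask-and-Replace Diffusion

**Problem Setting.** Let $X\sim\mu$ on $\mathcal X^d$, where $\mu$ has Shannon entropy at most $H$ nats. For a channel $Q$, let $Y$ result from applying $Q$ independently to each coordinate, and put $D_Q(y)=\mathbb E[X\mid Y=y]$. A *model* is a family of maps $\widehat D_Q$, $Q\in\mathcal Q$, with values in $\Delta^d$. It is *$\varepsilon$-accurate* if
$$\frac1d\,\mathbb E\|\widehat D_Q(Y)-D_Q(Y)\|^2\le\varepsilon\qquad\text{for every }Q\in\mathcal Q .$$
This is the excess denoising loss. Mean-square accuracy is also the usual hypothesis in sampling theory (Chen et al., 2023).

A *sensor* is a channel $W$, applied independently to each coordinate to produce the observation $O$. A *solver* knows $\mathcal Q$, $W$ and all numerical parameters, but not $\mu$. It receives $O$, evaluates the model at up to $T$ adaptively chosen pairs $(Q,y)$, and returns $\widehat X$. It may use randomness and unlimited computation. All maps are assumed jointly measurable. Define
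$$R(\mathcal Q,W)=\inf_{\text{solver}}\ \sup_{\mu,\widehat D}\ \frac1d\,\mathbb E\|\widehat X-X\|^2,\qquad R_K(\mathcal W)=\inf_{K\text{-libraries }\mathcal Q}\ \sup_{W\in\mathcal W}R(\mathcal Q,W),$$
where the first supremum is over priors of entropy at most $H$ and their $\varepsilon$-accurate models. Let $\mathcal W_h$ be the class of sensors of strength at least $h$, and $\mathcal W_h^{\rm sym}$ its symmetric members.

**Training Phase.** For $j=1,\dots,K$, process $j$ masks each symbol at rate $2K+1-2j$ and resamples each unmasked symbol at rate $j$. Its channel at time $t$ is
$$Q^j_t=M\big(e^{-(2K+1-2j)t},\,e^{-jt}\big),\qquad h(Q_t^j)=e^{-(2K+1)t}. \tag{4}$$
For $K=1$ the two rates are equal.

**Recovery Phase.** For a sensor output $o$, let $\hat x(o)$ maximize $\langle x,\theta_W(o)\rangle$ over $\mathcal X$, with ties broken uniformly at random. Define its *reliability* as $\rho(o)=\langle\hat x(o),\theta_W(o)\rangle/\ell\in[0,1]$. The solver keeps reliable guesses and dilutes them with random symbols, so that the result has exactly the law of a training input.

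> **Algorithm 1: One-Call Recovery from a Symmetric Sensor**
>
> **Require:** observation $O$, sensor $W\in\mathcal W_h^{\rm sym}$, and a model for (4).
>
> 1. Set $r=\big(h/(\ell^2(K+1))\big)^{1/(2K)}$ and $t=\log(1/r)$.
> 2. Choose $j\in\{1,\dots,K\}$ with $\mathbb E_W[\rho\,\mathbf 1\{\rho>r^j\}]\ge r^{2K+1-j}$.
> 3. Set $\delta=r^j$, $p=r^{2K+1-2j}$, $\pi=\bar W(\rho>\delta)$, $\delta'=\mathbb E_W[\rho\mid\rho>\delta]$ and $\pi'=p\delta/\delta'$.
> 4. Independently for each $i$ with $\rho(O_i)>\delta$, set $Y_i=\hat x(O_i)$ with probability $\pi'/\pi$.
> 5. Independently make each unassigned $Y_i$ a uniform symbol with probability $(p-\pi')/(1-\pi')$, and a mask otherwise.
>
> **Return** $\widehat D_{Q_t^j}(Y)$.

**Remark (Why Equal Rates).** To simulate $M(p,\delta)$ from the sparse sensor $M(h,1)$, one needs $p\delta\le h$. To simulate it from the dense sensor $M(1,\sqrt h)$, one needs $\delta\le\sqrt h$. Under both constraints, the strength $p\delta^2$ is at most $h^{3/2}$, with equality at $p=\delta=\sqrt h$.

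## 3 Theoretical Analysis

We first analyze Algorithm 1. We then prove a general lower bound and apply it to symmetric and asymmetric sensors.

### 3.1 Assumptions

Positive constants $c,C,c_0,C_0$ depend only on $q$ unless we state otherwise. The values of $c$ and $C$ may change between statements.

**Assumption 1 (Parameter Regime).** We have $d\ge2$, $0<h\le1/2$, and
$$H\ge C_0\log d,\qquad 1\le T\le e^{c_0H},\qquad e^{-c_0H}\le\varepsilon\le H/d,$$
where $c_0$ is sufficiently small and $C_0$ is sufficiently large.

When $H/\log d\to\infty$, this includes every polynomial query budget and every sufficiently small inverse-polynomial accuracy. The condition $\varepsilon\le H/d$ serves only to absorb an additive $\varepsilon$ in the upper bounds. Returning zero always has error $\ell$, so every upper bound may be truncated at a constant.

### 3.2 Upper Bound Analysis

The first lemma is a form of the classical Bhattacharyya bound.

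**Lemma 1 (Bayes Error).** For every channel $Q$ and every prior of entropy at most $H$,
$$\mathbb E\|X-D_Q(Y)\|^2\le 2qH/h(Q).$$
Consequently, if $Q\in\mathcal Q$ and $Q\preceq W$, then one call gives $R(\mathcal Q,W)\le 2qH/(d\,h(Q))+\varepsilon$.

*Proof.* For distinct symbols $x,x'$, the densities $f=1+\langle x,\theta\rangle$ and $f'=1+\langle x',\theta\rangle$ satisfy $f+f'\le q$. Hence
$$1-\mathbb E_Q\sqrt{ff'}=\frac12\,\mathbb E_Q\big(\sqrt f-\sqrt{f'}\big)^2\ge\frac{\mathbb E_Q(f-f')^2}{4q}\ge\frac{h(Q)|x-x'|^2}{4q}.$$
For $z\in\mathcal X^d$, let $L_z$ be the product density of $Y$ given $X=z$. Multiplying over coordinates gives $\int\sqrt{L_zL_{z'}}\le\exp(-h(Q)\|z-z'\|^2/(4q))$.

Let $X'$ be a posterior draw, conditionally independent of $X$ given $Y$, and put $L=\sum_z\mu(z)L_z$. Since $L\ge\sqrt{\mu(z)L_z\,\mu(z')L_{z'}}$,
$$\mathbb P(X=z,X'=z')=\int\frac{\mu(z)L_z\,\mu(z')L_{z'}}{L}\le\sqrt{\mu(z)\mu(z')}\;e^{-h(Q)\|z-z'\|^2/(4q)} .$$
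Take negative logarithms and average. Writing $\operatorname{Ent}$ for Shannon entropy, we get
$$2\operatorname{Ent}(X)\ge\operatorname{Ent}(X,X')\ge\operatorname{Ent}(X)+\frac{h(Q)}{4q}\,\mathbb E\|X-X'\|^2 .$$
The first claim follows from $\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-D_Q(Y)\|^2$.

For the second claim, apply the kernel from $W$ to $Q$ to each $O_i$, and return $\widehat D_Q(Y)$. The pair $(X,Y)$ has the training law, and $X-D_Q(Y)$ is orthogonal to every function of $Y$. The two squared errors therefore add. ∎

Taking $Q=W$ shows that an estimator that knows the prior has error at most $2qH/(dh)$ on $\mathcal W_h$.

**Lemma 2 (Exact Simulation).** For every $W\in\mathcal W_h^{\rm sym}$, Algorithm 1 is well defined, and the channel from $X_i$ to $Y_i$ is $Q_t^j$.

*Proof.* The numbers $v_x=\langle x,\theta\rangle$ sum to zero and have maximum $\ell\rho$. They therefore lie in $[-\ell^2\rho,\ell\rho]$. Averaging $(\ell\rho-v_x)(v_x+\ell^2\rho)\ge0$ over $x$ gives $|\theta|^2\le\ell^3\rho^2$. Since $\tau(W)\ge\ell h$,
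$$\mathbb E_W\rho^2\ge h/\ell^2=(K+1)r^{2K}.$$
If Step 2 had no solution, splitting $[0,1]$ at the points $r^j$ would give
$$\mathbb E_W\rho^2\le r^{2K}+\sum_{j=1}^Kr^{j-1}\,\mathbb E_W[\rho\,\mathbf 1\{\rho>r^j\}]<(K+1)r^{2K},$$
a contradiction. For the chosen $j$ we have $\pi\delta'\ge p\delta$ and $\delta'\ge\delta$. Thus $\pi'\le\min\{\pi,p\}<1$, and all probabilities in the algorithm are valid.

Fix $y\in\mathcal X$ and let $E=\{\rho>\delta,\ \hat x=y\}$. By symmetry, $E$ has probability $\pi/q$ under a uniform input. The vector $\mathbb E_W[\theta\mathbf 1_E]$ is fixed by all permutations that fix $y$, so it is a multiple of $y$. Taking its inner product with $y$ identifies it as $(\pi\delta'/q)y$. By (1),
$$\mathbb P(E\mid X_i=x)=\frac\pi q\,(1+\delta'\langle x,y\rangle).$$
Step 4 replaces $\pi$ by $\pi'$, and leaves a coordinate unassigned with probability $1-\pi'$ for every $x$. After Step 5,
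$$\mathbb P(Y_i=y\mid X_i=x)=\frac{\pi'}q(1+\delta'\langle x,y\rangle)+\frac{p-\pi'}q=\frac pq\,(1+\delta\langle x,y\rangle).$$
This is (2) with the parameters of $Q_t^j$. ∎

**Theorem 3 (Upper Bound).** For every prior of entropy at most $H$, every $\varepsilon$-accurate model for (4), and every $W\in\mathcal W_h^{\rm sym}$, Algorithm 1 satisfies
$$\frac1d\,\mathbb E\|\widehat X-X\|^2\le\frac{6q^4KH}{d\,h^{1+1/(2K)}}+\varepsilon .$$

*Proof.* Combine Lemmas 1 and 2 with $h(Q_t^j)=r^{2K+1}$, and use $(\ell^2(K+1))^{1+1/(2K)}\le3\ell^3K$. ∎

### 3.3 Lower Bound Analysis

We use a random codebook as the prior. At noise levels that carry little information, its denoiser is almost independent of the codebook. At the other levels, we let the model use a codeword only if the query passes a test against it. Genuine training inputs pass this test, but inputs built from the sensor do not.

**Lemma 4 (Weak Channels).** Let $s>0$, let $Z^1,\dots,Z^N$ be independent and uniform on $\mathcal X^k$, and let $\mu$ be their empirical distribution. There is a function $V\ge0$ of the codewords with $\mathbb EV\le4\ell^2(e^{\ell sk}/N)^{1/2}$ such that, simultaneously for all channels with $\tau(Q)\le s$,
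$$\frac1k\sum_{i=1}^k\mathbb E\big[\,|D_Q(Y)_i-\theta_Q(Y_i)|^2\ \big|\ Z^1,\dots,Z^N\big]\le V .$$

*Proof.* This is a second-moment form of soft covering (Han and Verdú, 1993). Fix the codewords. Write $\theta_j=\theta_Q(y_j)$, $L_z=\prod_j(1+\langle z_j,\theta_j\rangle)$ and $L=\mathbb E_{z\sim\mu}L_z$. Define
$$F_i=L\,(D_Q(y)_i-\theta_i)=\mathbb E_{z\sim\mu}[(z_i-\theta_i)L_z],\qquad G_i=\mathbb E_{z\sim\mu}\Big[z_i\prod_{j\ne i}(1+\langle z_j,\theta_j\rangle)\Big].$$
The function $f(x)=(x-\theta_i)(1+\langle x,\theta_i\rangle)$ sums to zero over $\mathcal X$. Hence $f(z_i)=q^{-1}\sum_xf(x)\langle x,z_i\rangle$, and so $F_i=q^{-1}\sum_xf(x)\langle x,G_i\rangle$. The weights $(1+\langle x,\theta_i\rangle)/q$ form a probability vector, which gives $|F_i|\le2\ell|G_i|$.

Next, $\mathbb E_Q(1+\langle x,\theta\rangle)(1+\langle x',\theta\rangle)=1+\langle x,\Sigma_Qx'\rangle$ and $\|\Sigma_Q\|\le s$. Expanding the product over subsets $S\subseteq\{1,\dots,k\}\setminus\{i\}$ yields
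$$\int|G_i|^2d\bar Q^{k}=\sum_S\Big\|\mathbb E_\mu\Big[z_i\otimes\bigotimes_{j\in S}\Sigma_Q^{1/2}z_j\Big]\Big\|^2\le\sum_Ss^{|S|}\Big\|\mathbb E_\mu\Big[z_i\otimes\bigotimes_{j\in S}z_j\Big]\Big\|^2=:V_i .$$
The quantity $V_i$ does not depend on $Q$. Since $\Delta$ has diameter at most $2\sqrt\ell$,
$$\mathbb E|D_Q(Y)_i-\theta_Q(Y_i)|^2\le2\sqrt\ell\int|F_i|\,d\bar Q^k\le4\ell^{3/2}\sqrt{V_i}.$$
Each tensor in $V_i$ is an average of $N$ independent centered tensors of squared norm $\ell^{|S|+1}$. Averaging over the codewords gives $\mathbb EV_i=\ell(1+\ell s)^{k-1}/N$. Take $V=4\ell^{3/2}k^{-1}\sum_i\sqrt{V_i}$. ∎

**Definition (Admissible Potential).** A function $\psi:\mathbb R^\ell\to[0,\infty)$ is *admissible* if it is convex, $\psi(0)=0$, and its gradient is $2$-Lipschitz. Its *tangent statistic* is
$$u(x,\theta)=\psi(\theta)+\langle\nabla\psi(\theta),x-\theta\rangle .$$

**Lemma 5 (Tangent Test).** Let $\psi$ be admissible and $a>0$, and put $\eta=\exp(-ak/(32\ell))$. Say that $(\theta_1,\dots,\theta_k)\in\Delta^k$ *accepts* $z\in\mathcal X^k$ if $\sum_iu(z_i,\theta_i)\ge ak/4$. Let $Z$ be uniform on $\mathcal X^k$.

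(a) If $\mathbb E_Q\psi(\theta)\ge a$ and $Y$ is the output of $Q$ on $Z$, then $(\theta_Q(Y_i))_i$ rejects $Z$ with probability at most $\eta$.

(b) Suppose $\mathbb E_W\psi(2\theta)\le a/8$, and let $O$ be the output of $W$ on $Z$. Any $(\theta_i)_i$ computed from $O$ and independent randomness accepts $Z$ with probability at most $\eta$.

*Proof.* Write $\beta=\nabla\psi(\theta)$, and let $\psi^*$ be the convex conjugate. Smoothness gives $\psi\le|\cdot|^2$, and hence $\psi^*\ge|\cdot|^2/4$. It also gives $0\le\psi(\theta-\beta/2)\le\psi(\theta)-|\beta|^2/4$. Thus
$$|\beta|^2\le4\psi(\theta),\qquad|\beta|^2\le4\psi^*(\beta),\qquad u(x,\theta)=\langle\beta,x\rangle-\psi^*(\beta). \tag{5}$$
Let $\lambda=1/(4\ell)$. For any random symbol $x$ with mean $w$, Hoeffding's lemma gives
$$\mathbb Ee^{\pm\lambda\langle\beta,x-w\rangle}\le e^{\lambda^2\ell|\beta|^2/2}=e^{\lambda|\beta|^2/8}. \tag{6}$$

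For (a), the mean of $Z_i$ given $Y_i$ is $\theta_Q(Y_i)$. By (5) and (6),
$$\mathbb Ee^{-\lambda u(Z_i,\theta_Q(Y_i))}\le\mathbb E_Qe^{-\lambda\psi(\theta)/2}\le e^{-0.45\lambda a}.$$
The last step uses $\lambda\psi/2\le1/8$ on $\Delta$, and $e^{-v}\le1-0.9v$ on $[0,1/8]$. The coordinates are independent, so Markov's inequality bounds the rejection probability by $e^{(0.25-0.45)\lambda ak}\le\eta$.

For (b), condition on $O$ and the extra randomness. Then the $\theta_i$ are fixed, and the $Z_i$ are independent with means $w_i=\theta_W(O_i)$. With $\beta_i=\nabla\psi(\theta_i)$, equations (5) and (6) and Fenchel's inequality give
$$\mathbb E\big[e^{\lambda u(Z_i,\theta_i)}\mid\cdot\,\big]\le\exp\Big(\frac\lambda2\big(\langle\beta_i,2w_i\rangle-\psi^*(\beta_i)\big)\Big)\le e^{\lambda\psi(2w_i)/2}.$$
The right side does not involve $\theta_i$. The $w_i$ are independent, and $\lambda\psi(2w_i)/2\le1/2$. Using $e^v\le1+2v$ on $[0,1/2]$, we obtain $\mathbb E\exp(\lambda\sum_iu(Z_i,\theta_i))\le e^{\lambda ak/8}$. The acceptance probability is therefore at most $e^{-\lambda ak/8}=\eta$. ∎

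**Proposition 6 (Convex Separation Implies Hardness).** Fix $\gamma\in(0,1]$, and let Assumption 1 hold with $c_0,C_0$ depending on $q$ and $\gamma$. Let $\mathcal Q$ be any family of channels, let $\tau(W)\le\ell/2$, and let $H/(2\ell d)\le s\le H/(2\ell)$. Suppose that an admissible $\psi$ satisfies
$$\mathbb E_Q\psi(\theta)\ge\gamma s\quad\text{for every }Q\in\mathcal Q\text{ with }\tau(Q)\ge s, \tag{7}$$
$$\mathbb E_W\psi(2\theta)\le\gamma s/8. \tag{8}$$
Then $R(\mathcal Q,W)\ge H/(16ds)$.

*Proof.* **The prior.** Put $k=\lfloor H/(2\ell s)\rfloor$ and $N=\lfloor e^H\rfloor$. Then $1\le k\le d$ and $H/4\le\ell sk\le H/2$. Draw $Z^1,\dots,Z^N$ as in Lemma 4, and pad them with a fixed symbol in the other $d-k$ coordinates. Their empirical distribution $\mu$ has entropy at most $H$. The model returns the fixed symbol on the padding, which we ignore from now on.

We use Lemma 5 with $a=\gamma s$. Setting $c=\gamma/(512\ell^2)$, we have $\eta\le e^{-4cH}$. We take $c_0\le c$.

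**The model.** If $\tau(Q)<s$, set $\widehat D_Q(y)_i=\theta_Q(y_i)$. Otherwise let $A$ be the set of indices $n$ for which $(\theta_Q(y_i))_{i\le k}$ accepts $Z^n$, and set
$$\widehat D_Q(y)=\frac{\sum_{n\in A}L_{Z^n}(y)\,Z^n}{\sum_{n\in A}L_{Z^n}(y)},$$
with value zero if the denominator vanishes.

**Accuracy.** For $\tau(Q)<s$, the normalized error is at most $V$, where $\mathbb EV\le6\ell^2e^{-H/4}$ by Lemma 4.

Now let $\tau(Q)\ge s$. The probability that a fixed word is rejected by its own noisy version depends only on its symbol counts. Partition $\mathcal X^k$ into the at most $(k+1)^q$ classes with given counts, and put
$$\Lambda=\sum_{\text{classes }\mathcal C}\frac{\mu(\mathcal C)}{\operatorname{Unif}(\mathcal C)},\qquad\text{so that}\qquad\mathbb E\Lambda\le(d+1)^q .$$
By Lemma 5(a), the rejection probability under $\mu$ is at most $\Lambda\eta$, simultaneously for all such $Q$. The model conditions the true posterior on acceptance. Hence
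$$|\widehat D_Q(y)_i-D_Q(y)_i|\le2\sqrt\ell\;\mathbb P(X\text{ is rejected}\mid Y=y),$$
and its normalized squared error is at most $4\ell\Lambda\eta$.

Call the codebook *good* if $V+4\ell\Lambda\eta\le e^{-cH}$. A good codebook gives an $\varepsilon$-accurate model. For large $C_0$, the left side has expectation at most $e^{-2cH}$. The codebook is therefore good with probability at least $1-e^{-cH}$.

**Hiding the signal.** Fix a solver. We may assume that its output lies in $\Delta^d$, since projection does not increase the loss. Write $X=Z^J$ with $J$ uniform. Consider a *reference run*, with the same observation and random coins, in which index $J$ is deleted from the sums defining the model.

The reference run is a function of $O$, $J$, the other codewords and the coins. The last three are independent of $(Z^J,O)$. By Lemma 5(b), the probability that any of its queries accepts $Z^J$ is at most $T\eta$. If none does, induction over the queries shows that the real and reference runs coincide.

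Given $O$, the reference output is independent of $Z^J$. Its expected loss on the first $k$ coordinates is therefore at least the Bayes error for a uniform input, which is $k(\ell-\tau(W))\ge k\ell/2$. The loss on these coordinates never exceeds $4k\ell$. For the real run, it follows that
$$\mathbb E\big[\|\widehat X-X\|^2\,\mathbf 1\{\text{good}\}\big]\ge\frac{k\ell}2-4k\ell\,(T\eta+e^{-cH})\ge\frac{k\ell}4\ge\frac H{16s}.$$
Some good codebook thus forces loss at least $H/(16s)$. ∎

The next lemma is the only point in the lower bound where the ordering of a forward process is used.

**Lemma 7 (One Potential per Process).** Let $\psi_0,\dots,\psi_K$ be admissible, with $\psi_i+\psi_j\ge2\gamma|\cdot|^2$ for $i\ne j$. For every $K$-library and every $s>0$, some $\psi_i$ satisfies (7).

*Proof.* Otherwise each $i$ has a channel $Q_i\in\mathcal Q$ with $\tau(Q_i)\ge s$ and $\mathbb E_{Q_i}\psi_i<\gamma s$. Two of these $K+1$ channels belong to the same process, say $Q_i\preceq Q_j$ with $i\ne j$. By (3),
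$$2\gamma s\le\mathbb E_{Q_i}(\psi_i+\psi_j)\le\mathbb E_{Q_i}\psi_i+\mathbb E_{Q_j}\psi_j<2\gamma s,$$
which is impossible. ∎

**Theorem 8 (Minimax Error for Symmetric Sensors).** Under Assumption 1, for every $K\ge1$,
$$c\,\min\Big\{1,\frac H{d\,h^{1+1/(2K)}}\Big\}\le R_K(\mathcal W_h^{\rm sym})\le CK\min\Big\{1,\frac H{d\,h^{1+1/(2K)}}\Big\}.$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $r=h^{1/(2K)}$. For $a>0$, define the $C^1$ function $g_a$ on $[0,\infty)$ by
$$g_a(0)=g_a'(0)=0,\qquad g_a''(v)=2\cdot\mathbf 1\{v\notin(2ra,2a)\}\quad\text{a.e.}$$
Since $g_a'\le4ra$ on $[0,2a]$,
$$g_a(2a)\le8ra^2. \tag{9}$$
For $i=0,\dots,K$, take
$$W_i=M(hr^{-2i},r^i),\qquad\psi_i(\theta)=g_{\sqrt\ell\,r^i}(|\theta|).$$
Each $W_i$ is a symmetric sensor with $\Sigma_{W_i}=hI$, so $\tau(W_i)\le\ell/2$. Each $\psi_i$ is admissible, because its radial curvature $g''(v)$ and tangential curvature $g'(v)/v$ lie in $[0,2]$.

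The intervals on which the second derivatives vanish are disjoint for different $i$. Integrating twice gives $\psi_i+\psi_j\ge|\cdot|^2$, so Lemma 7 applies with $\gamma=1/2$. Under $W_i$ we have $|\theta|\in\{0,\sqrt\ell\,r^i\}$. Thus (9) gives $\mathbb E_{W_i}\psi_i(2\theta)\le8\ell rh$.

Set $s=\max\{128\ell rh,\ H/(2\ell d)\}$, which is at most $H/(2\ell)$ for large $C_0$. Given a $K$-library, choose $i$ by Lemma 7. Then $(\psi_i,W_i)$ satisfies (7) and (8). Proposition 6 yields
$$R(\mathcal Q,W_i)\ge\min\Big\{\frac\ell8,\ \frac H{2048\,\ell\,d\,h^{1+1/(2K)}}\Big\}.\qquad∎$$

The library in the lower bound may depend on $d$, $H$ and $h$. The library (4) depends on none of them.

### 3.4 General Sensor Analysis

An asymmetric sensor may give strong evidence for one symbol and only weak evidence against it, as a photon counter does. A library must then cover the directions of evidence as well as its magnitudes.

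**Theorem 9 (Binary Signals).** Let $q=2$. Under Assumption 1, for every $K\ge1$,
$$c\,\min\Big\{1,\frac H{d\,h^{1+1/K}}\Big\}\le R_K(\mathcal W_h)\le CK\min\Big\{1,\frac H{d\,h^{1+1/K}}\Big\}.$$

*Proof.* For $a,b\in(0,1]$, let $B(a,b)$ be the channel defined by the centered law on $\{a,-b\}$. Its strength is $ab$. If $a\le a'$ and $b\le b'$, the two laws have a coupling with $\mathbb E[\theta'\mid\theta]=\theta$. By (1), the conditional law of $\theta$ given $\theta'$ is a kernel from $B(a',b')$ to $B(a,b)$. Hence $B(a,b)\preceq B(a',b')$.

**Upper bound.** Put $\kappa=1/(3\sqrt K)$. For $j=1,\dots,K$, the family
$$\{B(\kappa r^j,\kappa r^{K+1-j}):0<r\le1\}$$
is a forward process. Their union is invariant under exchanging the two symbols. Given $W\in\mathcal W_h$, we may therefore assume $\mathbb E_W[\theta^2\mathbf 1\{\theta>0\}]\ge h/2$.

Take $r=h^{1/K}$ and $a_0=1$. For $j\ge1$ put $a_j=\kappa r^j$, $b_j=\kappa r^{K+1-j}$ and $m_j=\mathbb E_W[\theta\mathbf 1\{\theta>a_j\}]$. If $m_j<b_j$ for every $j$, then
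$$\mathbb E_W[\theta^2\mathbf 1\{\theta>0\}]\le a_K^2+\sum_{j=1}^Ka_{j-1}b_j\le(\kappa+K\kappa^2)h<h/2 .$$
So $m_j\ge b_j$ for some $j$. Let $\pi=\bar W(\theta>a_j)\in(0,1)$. Reporting only whether $\theta>a_j$ gives the channel $B(m_j/\pi,\,m_j/(1-\pi))$, whose parameters are at least $a_j$ and $b_j$. Thus $B(a_j,b_j)\preceq W$. Its strength is $h^{1+1/K}/(9K)$, and Lemma 1 applies.

**Lower bound.** Define $g_a$ as before, now with $r=h^{1/K}$. For $i=0,\dots,K$, take $W_i=B(r^i,r^{K-i})$ and
$$\psi_i(\theta)=\begin{cases}g_{r^i}(\theta),&\theta\ge0,\\ g_{r^{K-i}}(-\theta),&\theta<0.\end{cases}$$
Each sensor has strength $h$, and each potential is admissible. On either half-line, the intervals of zero curvature are disjoint, so $\psi_i+\psi_j\ge\theta^2$. By (9), $\mathbb E_{W_i}\psi_i(2\theta)\le8rh$. Lemma 7 and Proposition 6 finish the proof with $\gamma=1/2$ and $s=\max\{128rh,H/(2d)\}$. ∎

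With three or more symbols there are infinitely many directions, and no fixed number of processes changes the exponent.

**Theorem 10 (Larger Alphabets).** Let $q\ge3$, and allow all constants to depend on $q$ and $K$. Under Assumption 1,
$$c\,\min\{1,H/(dh^2)\}\le R_K(\mathcal W_h)\le C\min\{1,H/(dh^2)\}.$$
Uniform diffusion, that is, the process $\{M(1,\delta)\}_\delta$, attains the upper bound.

*Proof.* **Upper bound.** Let $\delta=h/\ell$. Given a sensor output $o$, emit $y\in\mathcal X$ with probability
$$\frac1q\big(1+\delta\langle y,\Sigma_W^{-1}\theta_W(o)\rangle\big).$$
These numbers sum to one. They are nonnegative because $|y|\,|\Sigma_W^{-1}\theta_W|\le\ell/h$. By (1), $\Sigma_W^{-1}\theta_W$ has mean $x$ under $W_x$. The resulting channel is therefore $M(1,\delta)$, which has strength $h^2/\ell^2$. Apply Lemma 1.

**Lower bound.** Since $\ell\ge2$, we can fix closed convex cones $\Gamma_0,\dots,\Gamma_K$ with nonempty interiors that meet pairwise only at the origin. The functions $\psi_i=\operatorname{dist}(\cdot,\Gamma_i)^2$ are admissible. By homogeneity and compactness of the unit sphere, $\psi_i+\psi_j\ge2\gamma|\cdot|^2$ for some $\gamma\in(0,1]$ and all $i\ne j$.

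Let $\nu_i$ be uniform on $\Gamma_i\cap\Delta$, with mean $m_i$. This set has nonempty interior, so the second-moment matrices of the $\nu_i$ are at least $c_1I$ for some $c_1>0$. If $h>c_1/q$, the claim follows from Theorem 8, because $\mathcal W_h^{\rm sym}\subseteq\mathcal W_h$.

Otherwise put $\pi=h/c_1\le1/q$. Define $W_i$ by drawing $\theta$ from $\nu_i$ with probability $\pi$, and setting $\theta=-\pi m_i/(1-\pi)$ with probability $1-\pi$. This law is centered. It is supported on $\Delta$, since $-\Delta/\ell\subseteq\Delta$ and $\pi/(1-\pi)\le1/\ell$. Moreover,
$$h(W_i)\ge h,\qquad\tau(W_i)\le\frac{\ell\pi}{1-\pi}\le\frac\ell2,\qquad\mathbb E_{W_i}\psi_i(2\theta)\le\frac{4\ell\pi^2}{1-\pi}\le6\ell\pi^2 .$$
Apply Lemma 7 and Proposition 6 with $s=\max\{48\ell\pi^2/\gamma,\ H/(2\ell d)\}$. ∎

The definitions of Section 2 also make sense for finitely supported priors on $[-1,1]^d$, with channels defined on $[-1,1]$. A *sparse sensor* with parameters $(p,U)$ reads a coordinate with probability $p$, whatever its value. The reading lies in $[-U,U]$ and is unbiased.

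**Corollary 11 (Real-Valued Fields).** The bounds of Theorem 8 hold, with absolute constants, for signals in $[-1,1]^d$ and the class of sparse sensors with $p/U^2\ge h$.

*Proof.* For the upper bound, train on the processes that first round $x$ to a random sign with mean $x$ and then apply (4) with $q=2$. Replace a reading $o$ by a random sign with mean $o/U$. The resulting channel equals rounding followed by $M(p,1/U)$. Lemma 2 converts it to a training channel.

That channel has densities $1+x\theta\le2$ for $x\in[-1,1]$. The proof of Lemma 1 applies with $f+f'\le4$ in place of $f+f'\le q$, which only changes the constant.

For the lower bound, restrict to priors on $\{\pm1\}^d$. Every forward process restricts to a forward process on this alphabet. Each hard sensor $M(p,\delta)$ in Theorem 8 is the restriction of a sparse sensor with readings $\pm1/\delta$, for which $p/U^2=p\delta^2=h$. ∎

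## 4 Discussion

### 4.1 Impact of the Number of Processes

Fix $K$ and a small target error, and let $H/d$ be small. With a known prior, $dh\asymp H$ effective observations suffice. By Theorem 8, the number that is necessary and sufficient for zero-shot recovery from all symmetric sensors is
$$dh\asymp H\,(d/H)^{1/(2K+1)} .$$
One process costs a cube root of $d/H$, and two cost a fifth root. No fixed number removes the polynomial loss.

A logarithmic number does remove it. With $K=\lceil\log(1/h)\rceil$, Theorem 3 gives the known-prior rate up to a factor $O(\log(1/h))$. The $K$ denoisers may be one network that receives $j$ as an additional input.

### 4.2 Impact of the Error Model

The lower bounds depend on the model being accurate only in mean square. An exact Gaussian denoiser on $\mathcal X^d$ returns the Bayes estimate for any sensor with positive likelihoods. Indeed, every log-likelihood on the simplex is affine, so it can be encoded in a single query. Training gives no control at such a query when it is atypical.

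The bounds are also worst-case over priors and concern black-box access. They do not exclude better rates for structured priors, for networks that extrapolate well, or for methods that inspect the weights.

## 5 Conclusion

We determined how the choice of forward process limits the reuse of a learned prior under coordinatewise measurements. Among single processes, masking and resampling at equal rates is minimax optimal for symmetric sensors. One denoiser call then performs as well, up to constants, as exponentially many. Additional processes improve the exponent for symmetric sensors and for binary signals, but not for arbitrary sensors on larger alphabets.

For growing $K$, a factor $O(K)$ remains between the bounds in Theorems 8 and 9. Sensors and forward processes that couple different coordinates are outside our analysis.

## Appendix A. Lower Bounds for the Standard Processes

For comparison, let $\mathcal Q_{\rm std}$ be the union of Gaussian diffusion $\{x\mapsto\mathcal N(x,\sigma^2I)\}_{\sigma>0}$, uniform diffusion $\{M(1,\delta)\}_\delta$, and masked diffusion $\mathcal Q_{\rm mask}=\{M(p,1)\}_p$.

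**Proposition 12.** Let Assumption 1 hold with $h\le1/16$, and let $W=M(16h,1/4)\in\mathcal W_h^{\rm sym}$. Then
$$R(\mathcal Q_{\rm mask},W)\ge\ell/8,\qquad R(\mathcal Q_{\rm std},W)\ge c\,\min\{1,H/(dh^2)\}.$$

*Proof.* Let $\psi_1(\theta)=(|\theta|-\sqrt\ell/2)_+^2$, which is admissible. Under $W$ we have $|2\theta|\le\sqrt\ell/2$, so $\mathbb E_W\psi_1(2\theta)=0$. A masking channel satisfies $\mathbb E_Q\psi_1=\tau(Q)/4$. Proposition 6 with $\gamma=1/4$ and $s=H/(2\ell d)$ gives the first claim.

For the other two processes, we check that $\mathbb E_Q|\theta|^4\le A\,\tau(Q)^2$ for some $A=A(q)\ge1$. Under uniform diffusion, $|\theta|$ is constant. Under Gaussian diffusion, $\theta_Q(0)=0$, and the Jacobian of $\theta_Q$ is the posterior covariance divided by $\sigma^2$. Thus $|\theta_Q(y)|\le\min\{\sqrt\ell,\ \ell|y|/\sigma^2\}$, which gives $\mathbb E_Q|\theta|^4\le C(1+\sigma^2)^{-2}$. Comparison with the best linear estimator gives $\tau(Q)\ge\ell/(1+\sigma^2)$. This proves the moment bound.

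Let $\psi_2(\theta)$ equal $|\theta|^2$ for $|\theta|\le\sqrt s$, and $2\sqrt s\,|\theta|-s$ otherwise. By the Paley–Zygmund inequality, $|\theta|^2\ge\tau(Q)/2$ with probability at least $1/(4A)$. Hence $\mathbb E_Q\psi_2\ge s/(8A)$ for every Gaussian or uniform channel with $\tau(Q)\ge s$.

The admissible potential $\psi=(\psi_1+\psi_2)/2$ therefore satisfies (7) on $\mathcal Q_{\rm std}$ with $\gamma=1/(16A)$. Also, $\mathbb E_W\psi(2\theta)\le8h\sqrt{\ell s}$. So (8) holds for $s=\max\{\ell(64h/\gamma)^2,\ H/(2\ell d)\}$, and Proposition 6 applies. ∎

**Table 1.** Worst-case error over symmetric sensors of strength $h\le1/16$. Each rate is truncated at a constant.

| Access to the prior | Error | Reference |
|---|---|---|
| Masked diffusion | $\Omega(1)$ | Proposition 12 |
| Gaussian, uniform and masked diffusion together | $\Omega(H/(dh^2))$ | Proposition 12 |
| Best single process | $\Theta(H/(dh^{3/2}))$ | Theorem 8 |
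| Best $K$ processes, $K$ fixed | $\Theta(H/(dh^{1+1/(2K)}))$ | Theorem 8 |
| Known prior | $O(H/(dh))$ | Lemma 1 |
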